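\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ro}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\title{Two-parameter generalised exponential families\\ and the uniqueness of their entropy functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
It is decided for which finite sets of distinct energy levels every regular two-parameter generalised exponential family determines its entropy function when the parametrisation is not given. Uniqueness is meant up to trivial changes and on the probabilities which the model attains. Seven levels suffice, provided that every line misses three of them. Six levels in general position do not. A standard two-parameter exponential family has a second entropy function on some open parameter set in exactly three cases: it has at most four levels, all levels but one are collinear, or it is the Hardy--Weinberg law for three alleles.

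\section{Introduction}

Maximising an entropy function under linear constraints produces a family of probability distributions. The entropy of Boltzmann, Gibbs and Shannon leads to the standard exponential families, that of Tsallis \cite{T88} to their $q$-deformed versions. Naudts \cite{N08} took this as the definition of a generalised exponential family, for any entropy of the form $\sum_a h_a(p_a)$. His Theorem 4 asserts that a model belonging to two such families forces the two entropies to be proportional, provided that its probabilities cover the interval $(0,1)$.

That theorem assumes that both descriptions use the same parameters $\theta$. These are Lagrange multipliers, and they cannot be read off from the distributions before an entropy has been chosen. It is therefore natural to ask how far uniqueness survives when only the \emph{set} of distributions is known.

Earlier results restrict the entropies or use many models at once. Nagaoka \cite{Na17} classified the models which are $\alpha$-families for two values of $\alpha$; see also Ohara and Ishi \cite{OI17}. Domenikos, Chew and Leong \cite{DCL26} obtained uniqueness of a trace-form entropy from a rich collection of constraints. Ambiguities which arise when the type of the constraints or of the entropy is changed are reviewed by Korbel \cite{K26}.

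The present paper treats a single regular model with two parameters, a finite alphabet and distinct energy levels. The competing entropy is arbitrary. The sets of levels which guarantee uniqueness are determined completely (Theorems \ref{th:uniq} and \ref{th:exist}). For levels in general position the threshold is seven. The standard exponential families for which uniqueness fails are determined as well (Theorem \ref{th:gibbs}). Apart from two elementary classes there is only one, the Hardy--Weinberg law for three alleles. The counterexamples are defined on open parameter sets, which need not be the whole plane.

The tools come from classical geometry. To first order the problem asks when two planar point sets have the same projection onto a line. Agarwal et al.\ \cite{A25} describe the possible centres of projection for generic sets; here the non-generic pairs matter. They involve the Gale transform, which for six points goes back to Sturm \cite{EP00}. The examples are built from the logarithmic relations of Bol's web \cite{B36,PP15}.

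Sections 2 to 5 prove the uniqueness theorem. Sections 6 to 9 show that its conditions on the levels are necessary. Section 10 contains two explicit examples. Sections 11 and 12 deal with standard exponential families. A short discussion follows in Section 13.

\section{Regular models}

The alphabet $A$ is finite. An entropy function is a sum $I(p)=\sum_a h_a(p_a)$, where $h_a$ is continuous on $[0,1]$, $h_a(0)=0$, and $f_a=-h_a'$ is continuous and strictly increasing on $(0,1]$. As in \cite{N08}, $h_a$ may depend on the letter $a$. The normalisation $h_a(1)=0$ is not imposed, so that reference weights are allowed.

Two Hamiltonians are given. The points $E_a=(H_1(a),H_2(a))$ are called the \emph{levels}. Throughout they are distinct and not all collinear. Their convex hull is denoted $\Pi$. A distribution satisfies the variational principle with parameters $\theta\in\Ro^2$ if it maximises $I(p)-\theta\cdot\sum_a p_aE_a$. For a strictly positive distribution $p_\theta$ this is equivalent \cite[Theorems 1 and 2]{N08} to
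\begin{equation}\label{eq:model}
f_a(p_{\theta,a})=-\alpha(\theta)-\theta\cdot E_a,\qquad a\in A .
\end{equation}

\begin{definition}
A model $(p_\theta)_{\theta\in\D}$ of strictly positive distributions satisfying \eqref{eq:model} is \emph{regular} if $\D\subset\Ro^2$ is non-empty, open and connected, and $\alpha$ is of class $C^2$ with invertible Hessian.
\end{definition}

Put $m=-\nabla\alpha$. This is the escort expectation of the Hamiltonians \cite[Section 11]{N08}. Regularity says that it can serve as a local coordinate. The conditions on $\alpha$ are automatic if the inverse functions $\psi_a=f_a^{-1}$ are $C^2$, with $\psi_a'>0$ and with all $\psi_a''$ positive or all negative. Indeed, differentiating the normalisation twice gives
\[
\Big(\sum_a\psi_a'\Big)\nabla^2\alpha=\sum_a\psi_a''\,(E_a-m)(E_a-m)^{T}.
\]
This covers the Shannon entropy and the Tsallis entropies with $q\ne2$.

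\begin{definition}
An entropy function $\tilde I$ is \emph{compatible} with the model if there are two Hamiltonians $\tilde H_1,\tilde H_2$ with which every $p_\theta$ satisfies the variational principle for $\tilde I$, for some value of the parameters. It is \emph{equivalent} to $I$ if there are constants $\mu_a,\nu_a$ such that $\tilde f_a=\mu_af_a+\nu_a$ on $J_a=\{p_{\theta,a}:\theta\in\D\}$.
\end{definition}

One cannot expect more than equivalence. Values of $f_a$ outside $J_a$ play no role. Moreover, dividing each $h_a$ by the value at $E_a$ of a positive affine function gives a compatible entropy. Weights of a similar kind occur in the percolation example of \cite{N08}.

Some notation is needed. Vectors in $\Ro^A$ are multiplied componentwise. The product of two subspaces is the span of the products. Let $L\subset\Ro^A$ be the three-dimensional space of affine functions of the levels, and $T_m\subset L$ the plane of those which vanish at $m$. Write
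\[
x_a=f_a(p_{\theta,a}),\qquad y_a=\tilde f_a(p_{\theta,a})=F_a(x_a).
\]
The $F_a$ are continuous and strictly increasing. Compatibility means that $y$ takes its values in a space $\tilde L$ of dimension at most three which contains the constant vector $\one$. With $v_a=(1,E_a)$, $\hat m=(1,m)$ and $\xi=-(\alpha,\theta)$ one has
\begin{equation}\label{eq:dx}
x_a=v_a\cdot\xi,\qquad \hat m\cdot d\xi=0,\qquad dx_a=-(E_a-m)\cdot d\theta .
\end{equation}
Thus the range of $dx$ is $T_m$. If $m$ were outside $\Pi$, all $p_{\theta,a}$ would increase in some direction. Since $m$ is an open map, it takes its values in the interior of $\Pi$.

Finally, $[\cdot,\cdot]$ denotes the determinant of two plane vectors, and
\[
\ell_{ab}(m)=\det(v_a,v_b,\hat m)=[E_a-m,E_b-m].
\]
By unique factorisation, $\ell_{ij}\ell_{kl}$ and $\ell_{ik}\ell_{jl}$ are not proportional unless the four levels are collinear.

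\section{Differentiability}

In Sections 3 to 5 the model is regular, $\tilde I$ is compatible with it, there are at least five levels, and every line misses at least two of them. Let $\D'$ be the dense open set of parameters for which $m$ lies on no line through two levels. On $\D'$ any two of the $x_a$ are local coordinates. Hence any two of the $y_a$ are linearly independent modulo constants.

\begin{lemma}\label{le:smooth}
Each $F_a$ is $C^1$ on $x_a(\D')$, and $C^\infty$ if $\alpha$ is. On any disc in $\D'$, the functions $y_a$ of four non-collinear levels span three dimensions modulo constants.
\end{lemma}

\begin{proof}
The first step is the usual smoothing by integration \cite{Ac66}. Suppose that $y_a=\sum_{b\ne a}\beta_by_b+\text{const}$ near a point of $\D'$. Choose $C^2$ coordinates $(s,t)$ with $s=x_a$. For $b\neq a$ the equation $u=x_b(s,t)$ has a $C^2$ solution $t=t_b(s,u)$. Integration against a smooth bump function $\chi(t)$ of integral one gives
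\[
F_a(s)=\text{const}+\sum_{b\ne a}\beta_b\int F_b(u)\,\chi(t_b(s,u))\,|\partial_ut_b(s,u)|\,du .
\]
So $F_a$ has the stated smoothness near this point.

Suppose that $y_1,\dots,y_4$ span only two dimensions modulo constants. Then all four are $C^1$, and their differentials are non-zero on some open set. The cross-ratio of these differentials is constant. By \eqref{eq:dx} it equals $\ell_{12}\ell_{34}/(\ell_{13}\ell_{24})$, so the four levels are collinear. This proves the second statement. For each $a$ there are four other levels which are not collinear. Since $\dim\tilde L\le3$, a relation of the above form exists.
\end{proof}

Put $\Lambda_a=F_a'(x_a)$. A \emph{patch} is a disc in $\D'$ on which $m$ is injective and all $\Lambda_a$ are positive. Because the $F_a$ are strictly increasing, every non-empty open subset of $\D$ contains a patch. It can be chosen so that $m$ avoids a given algebraic curve. On a patch one has
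\begin{equation}\label{eq:tangent}
\Lambda T_m\subset\tilde L .
\end{equation}
A letter $a$ is called \emph{affine} on a patch if $\Lambda_a$ is constant there. Two facts are used repeatedly.

\medskip\noindent
(F1) \emph{If $\Lambda_a/\Lambda_b$ is constant and $a\ne b$, then $a$ and $b$ are affine.} Indeed, $\Lambda_a$ is then a function of $x_a$ and also of $x_b$.

\medskip\noindent
(F2) \emph{If $\mu L\subset L$, then the vector $\mu$ is constant.} Indeed, $L$ is stable under polynomials in $\mu$. It is therefore the direct sum of its restrictions to the fibres of $\mu$. If there were several fibres, one summand would have dimension one. That fibre would be a single letter whose indicator lies in $L$, and the other levels would be collinear.

\begin{lemma}\label{le:glue}
If three letters with non-collinear levels are affine on a patch, then all letters are. If every non-empty open subset of $\D$ contains such a patch, then $\tilde I$ is equivalent to $I$.
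\end{lemma}

\begin{proof}
No non-zero linear function of $\xi$ is constant on a patch, because the normal $\hat m$ varies. So the three functions $y_a$ span all the others modulo constants, and $y_b=w_b\cdot\xi+\text{const}$ for each $b$. Differentiation gives $w_b-\Lambda_bv_b\in\Ro\hat m$. As $m$ ranges over an open set, $w_b$ is a multiple of $v_b$, and $\Lambda_b$ is constant.

On such a patch \eqref{eq:tangent} gives $\Lambda L=\tilde L$. By (F2), the vectors $\Lambda$ of all these patches are multiples of one vector $\mu$. If the patches have dense union, then $\Lambda=\rho\mu$ on $\D'$ by continuity, and $\rho$ is locally constant as in (F1). Hence $y=\rho\mu x+\nu$ on each component of $\D'$, with constant $\rho$ and $\nu$. Near any point of $\D$ the set $\D'$ consists of finitely many sectors. Adjacent sectors share an arc on which $x$ is not constant, so they have the same $\rho$ and $\nu$. The claim follows because $\D$ is connected.
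\end{proof}

\section{Six levels}

In this Section all vectors and spaces are restricted to six letters, no five of whose levels are collinear. Then $L$ and $\tilde L$ still have dimension three, and (F2) still holds.

Two conics with five common points share a line and at most one further point. Hence at most one conic passes through the six levels. The same is true for five points of which no four are collinear.

If the six levels lie on no conic, let $Q_a$ be the quadratic polynomial which equals one at $E_a$ and vanishes at the other five. Then
\begin{equation}\label{eq:interp}
\sum_aR(E_a)Q_a(m)=R(m)\qquad\text{whenever }\deg R\le2 .
\end{equation}
If moreover a line $\ell=0$ contains three of the levels, then the other three form a triangle. Let $\lambda_a$ be its barycentric coordinates. For these three letters
\begin{equation}\label{eq:factor}
\ell(E_a)\,Q_a=\ell\,\lambda_a .
\end{equation}

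\begin{proposition}\label{pr:six}
(i) Suppose that the six levels lie on a conic. On a patch where $m$ avoids the conic, at least two of the six letters are affine. All six are affine if no four of their levels are collinear.

(ii) Suppose that they lie on no conic. Then either all six letters are affine on every patch, or there is a constant vector $\gamma$ with non-zero entries such that
\begin{equation}\label{eq:gale}
\gamma\tilde L=L^\perp\quad\text{and}\quad \gamma_a\Lambda_a=\rho\,Q_a(m)
\end{equation}
on every patch, with a function $\rho\neq0$ which does not depend on $a$.
\end{proposition}

\begin{proof}
The space $T_mL$ consists of the restrictions of the quadratic polynomials vanishing at $m$. In both cases it has dimension five. In case (ii) its orthogonal complement is spanned by $Q(m)$. In case (i) it is spanned by a fixed vector $e$, which annihilates all quadratic polynomials. At least two entries of $e$ are non-zero. If no four levels are collinear, any five impose independent conditions on conics, so all entries are non-zero.

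First assume $L\tilde L\ne\Ro^6$, and take $\gamma\ne0$ orthogonal to $L\tilde L$. By \eqref{eq:tangent}, $\gamma\Lambda$ is orthogonal to $T_mL$. In case (i) this gives $\gamma\Lambda=\rho e$, and (F1) applies. In case (ii) it gives \eqref{eq:gale}; no $\gamma_a$ is zero because no $Q_a$ vanishes on an open set.

Now assume $L\tilde L=\Ro^6$. It will be shown that all six letters are affine. The kernel $K$ of the multiplication map $L\otimes\tilde L\to\Ro^6$ has dimension three. If $t_1,t_2$ is a basis of $T_m$, then
\[
\Phi_\theta=t_1\otimes\Lambda t_2-t_2\otimes\Lambda t_1
\]
belongs to $K$. (It is the fundamental matrix of \cite[Theorem 4]{A25}.) It has rank two and determines $m$. So $\theta\mapsto\Ro\Phi_\theta$ is a continuous injection of the patch into the projective plane of $K$. Its image is open, by invariance of domain. Therefore every element of $K$ is a singular $3\times3$ matrix.

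The next step is the standard one for spaces of singular matrices \cite{EH88}. Fix $\theta$. Choose bases $t_1,t_2,u$ of $L$ and $\Lambda t_1,\Lambda t_2,\Lambda w$ of $\tilde L$. An element $\Psi\in K$ is a relation
\[
\sum_{i,j}N_{ij}t_it_j+(\beta_1t_1+\beta_2t_2)\,w+(\beta_1't_1+\beta_2't_2)\,u+\delta\,uw=0 .
\]
The coefficients of $s^2$ and $s$ in $\det(\Psi+s\Phi_\theta)=0$ give $\delta=0$ and $[\beta,\beta']=0$. The vectors $t_1^2,t_1t_2,t_2^2,t_1u,t_2u$ form a basis of $T_mL$. Hence $\beta=0$ only for multiples of $\Phi_\theta$. It follows that $\beta$ takes all values in $\Ro^2$ and that $\beta'$ is a linear function of $\beta$. Being always parallel to $\beta$, it equals $\tau\beta$ for a constant $\tau$.

Thus $t_i(w+\tau u)=R_i(t_1,t_2)$ for $i=1,2$, with quadratic forms $R_i$. The cubic form $t_2R_1-t_1R_2$ vanishes in six distinct directions, so it is zero. Hence $R_i=t_iR$ with $R$ linear, and $w+\tau u\in T_m$. This shows that $\tilde L=\Lambda L$ at every point of the patch. Now (F2) and (F1) finish the proof.
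\end{proof}

\section{Uniqueness theorem}

\begin{theorem}\label{th:uniq}
Consider a regular two-parameter model. Assume that every line misses at least three levels, and that one of the following holds.
\begin{itemize}
\item[(a)] There are at least seven levels.
\item[(b)] There are six levels and they lie on a conic.
\item[(c)] There are six levels, $\Pi$ is a triangle, and the three levels which are not its vertices are collinear.
\end{itemize}
Then every compatible entropy function is equivalent to $I$.
\end{theorem}

\begin{proof}
Suppose that all levels lie on a conic. Then one can select six with no four collinear: if the conic is a pair of lines, take three levels off each line. Proposition \ref{pr:six}(i) and Lemma \ref{le:glue} give the result.

Otherwise select six levels which lie on no conic. By Lemma \ref{le:glue} it suffices to exclude \eqref{eq:gale}.

Suppose that there is a seventh letter. By Lemma \ref{le:smooth}, on a patch
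\[
y_7=\sum_{a=1}^6w_a\gamma_ay_a+\text{const}
\]
for some constants $w_a$. Let $t=0$ be a line through $E_7$ which meets the image of the patch. It contains none of the six levels. At each point $m$ of the intersection, differentiate in the direction for which $dx_a=t(E_a)$ for all $a$. With \eqref{eq:gale} this gives
\[
0=\sum_{a=1}^6w_a\,t(E_a)\,Q_a(m).
\]
The quadratic polynomial on the right vanishes on a segment of the line. So it equals $tk$ with $k$ affine. Evaluation at $E_a$ gives $w_a=k(E_a)$. Since $\gamma y\in L^\perp$, the function $y_7$ is constant. This is impossible.

In case (c), let $\ell=0$ be the line of the three collinear levels. From $\one\in\tilde L$ follows $\gamma\in L^\perp$, so $\sum_a\gamma_a\ell(E_a)=0$. By \eqref{eq:factor} and \eqref{eq:gale} the three non-zero terms are $\rho\,\ell(m)\lambda_a(m)/\Lambda_a$. They have the same sign because $m$ is interior to $\Pi$. This is again a contradiction.
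\end{proof}

In particular, the conclusion of \cite[Theorem 4]{N08} holds for these models without a common parametrisation.

\begin{corollary}
In the situation of Theorem \ref{th:uniq}, let $\tilde I$ be compatible. Suppose that $h_a$ and $\tilde h_a$ do not depend on $a$ and vanish at $1$, and that the interiors of the $J_a$ cover $(0,1)$. Then $\tilde I$ is a constant multiple of $I$.
\end{corollary}

\begin{proof}
The function $\tilde f\circ f^{-1}$ is locally affine, so $\tilde f=\mu f+\nu$ on $(0,1)$. Both $f$ and $\tilde f$ have integral zero, whence $\nu=0$.
\end{proof}

\section{From surfaces to models}

Let us turn to the converse. Only the levels are now given, and $m$ is used as the independent variable. The next Lemma shows that the probabilities may be constructed last.

\begin{lemma}\label{le:real}
Let $m_0$ be an interior point of $\Pi$ which is not a level. Near $m_0$, let $\xi(m)\in\Ro^3$ be analytic of rank two with $\hat m\cdot d\xi=0$, and put $x_a=v_a\cdot\xi$. Let $y(m)$ be analytic with values in a three-dimensional space $M\subset\Ro^A$, and let $dy_a=\Lambda_adx_a$. Assume that at $m_0$ all $\Lambda_a$ are non-zero, and that $\Lambda^{-1}M$ differs from $L$ and contains a strictly positive vector. Then some regular model with these levels has a compatible entropy function which is not equivalent to its own.
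\end{lemma}

\begin{proof}
Divide $y$ by a vector of $M$ which has the signs of $\Lambda(m_0)$. One may then assume $\one\in M$ and $\Lambda>0$. At $m_0$ one has $L\cap\Lambda^{-1}M=T_{m_0}$, and so
\[
T_{m_0}^\perp=L^\perp+\Lambda M^\perp .
\]
Take a strictly positive distribution $P$ with $\sum_a P_aE_a=m_0$. It belongs to $T_{m_0}^\perp$. Write $P=e+\Lambda(m_0)\tilde e$ with $e\in L^\perp$ and $\tilde e\in M^\perp$. For any strictly positive distribution $p^0$ define
\[
p_a(m)=p^0_a+e_a\big(x_a(m)-x_a(m_0)\big)+\tilde e_a\big(y_a(m)-y_a(m_0)\big).
\]
These numbers add up to one. Near $m_0$, both $y_a$ and $p_a$ are analytic functions of $x_a$, and $dp_a/dx_a=P_a>0$ at $m_0$. Hence $x_a=f_a(p_a)$ and $y_a=\tilde f_a(p_a)$, where $f_a$ and $\tilde f_a$ have positive derivatives near $p_a^0$. Extend them to smooth strictly increasing functions on $[0,1]$. This can be done with integral zero, so that even $h_a(1)=\tilde h_a(1)=0$.

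Write $\xi=-(\alpha,\theta)$. Then $d\alpha=-m\cdot d\theta$. So $\theta$ is a local coordinate, $m=-\nabla\alpha$, and the model is regular. The entropy $\tilde I$ is compatible. If it were equivalent to $I$, then $\Lambda$ would be constant, and the inclusions $\Lambda T_m\subset M$ would give $\Lambda L=M$.
\end{proof}

\section{Bol's web}

Take five levels, no four of them collinear. Let $\tilde v_1,\dots,\tilde v_5\in\Ro^3$ be vectors of which no two are proportional and no four are coplanar. Choose vectors $g_a$ spanning $\Ro^2$ with $\sum_ag_a\otimes\tilde v_a=0$. Up to sign and a common non-zero factor, $[g_i,g_j]$ is the determinant of the three remaining vectors $\tilde v_a$. Define
\begin{equation}\label{eq:eta}
\eta(m)=\sum_{i<j}n_{ij}\ln|\ell_{ij}(m)|,\qquad n_{ij}=[g_i,g_j]\;\tilde v_i\times\tilde v_j .
\end{equation}
Note that the $\ell_{ij}$ belong to the given levels. Let $\xi$ be the function \eqref{eq:eta} for the particular choice $\tilde v_a=v_a$. Put $x_a=v_a\cdot\xi$ and $y_a=\tilde v_a\cdot\eta$.

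\begin{lemma}\label{le:bol}
Outside an algebraic curve, $\xi$ has rank two, $\hat m\cdot d\xi=0$, and $dy_a=\Lambda_adx_a$ with $\Lambda_a\ne0$.
\end{lemma}

\begin{proof}
One has $n_{ij}=n_{ji}$ and $\sum_jn_{ij}=0$. For $\tilde v_a=v_a$ this gives $\hat m\cdot d\xi=\sum_{i<j}n_{ij}\cdot d\hat m=0$.

Fix $a$ and let $i,j,k,l$ be the other letters. The numbers $s_{ij}=\tilde v_a\cdot n_{ij}$ form a symmetric $4\times4$ matrix with zero diagonal and zero row sums. Hence $s_{ij}=s_{kl}$ and $s_{ij}+s_{ik}+s_{il}=0$. The identity $\ell_{il}\ell_{jk}=\ell_{ik}\ell_{jl}-\ell_{ij}\ell_{kl}$ then yields
\[
y_a=s_{ij}\ln|r_a|+s_{il}\ln|1-r_a|,\qquad r_a=\frac{\ell_{ij}\ell_{kl}}{\ell_{ik}\ell_{jl}} .
\]
The number $s_{ij}$ is a non-zero multiple of $\det(\tilde v_a,\tilde v_i,\tilde v_j)\det(\tilde v_a,\tilde v_k,\tilde v_l)$. If all these numbers vanished, four of the vectors would be coplanar. So $y_a$ is a non-constant function of $r_a$. The same holds for $x_a$.

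There are at most two collinear triples of levels, and they overlap. Choose $a$ so that the other four levels contain none. A generic curve $r_a=\text{const}$ is then an irreducible conic which misses $E_a$. For $b\ne a$, the curves $r_b=\text{const}$ are conics through $E_a$. Hence $dr_a\wedge dr_b$ does not vanish identically, and $\xi$ has generic rank two. All differentials involved are rational, so the exceptional points lie on an algebraic curve.
\end{proof}

\section{The sign problem}

Take six levels which lie on no conic. Call a point $m$ \emph{free} if all $Q_a(m)$ are non-zero and some vector of $L^\perp$ has the signs of $Q(m)$. This is an open condition. It resembles the chirality condition of two-view geometry \cite{PST}. By Stiemke's theorem of the alternative, a point with non-zero $Q_a(m)$ is free unless some affine function $k\ne0$ satisfies
\begin{equation}\label{eq:sep}
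k(E_a)Q_a(m)\ge0\quad\text{for all }a .
\end{equation}

\begin{lemma}\label{le:sign}
Except in case (c) of Theorem \ref{th:uniq}, the interior of $\Pi$ contains a free point.
\end{lemma}

\begin{proof}
Letters are identified with their levels. A \emph{triple} means three collinear levels. No four levels are collinear, and two triples share exactly one level. If a line contains exactly two levels and $Q_a$ vanishes on it, then $a$ is off the line and the remaining three levels form a triple.

A point $m$ outside $\Pi$ with non-zero $Q_a(m)$ is free. Indeed, $T_m$ contains a strictly positive vector $t$, and $tQ(m)\in L^\perp$ by \eqref{eq:interp}. Call an edge of $\Pi$ \emph{plain} if it contains exactly two levels and the other four contain no triple. No $Q_a$ vanishes at a generic point of a plain edge. So there are free points just inside it. Assume from now on that no edge is plain. In particular there is a triple.

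\emph{One triple.} A vertex belonging to the triple would lie on a plain edge. So the vertices are the other three levels. This is case (c).

\emph{Two triples.} Let them be $\{o,a,b\}$ and $\{o,c,d\}$, and let $z$ be the sixth level. Every edge lies along a triple or joins $z$ to one of $a,b,c,d$. If $o$ is not a vertex, then $\Pi$ is the triangle $zab$ or $zcd$, which is case (c). Otherwise, after renaming, $\Pi$ is the quadrilateral $obzd$, with $a$ on $ob$ and $c$ on $od$. At a generic point $m$ of the segment $az$ one has $Q_b=0$, while $Q_o,Q_c,Q_d$ are non-zero. By \eqref{eq:interp},
\[
\sum_{i=o,c,d}\ell_{az}(E_i)\,k(E_i)\,Q_i(m)=0
\]
for every affine $k$. The levels $o,c,d$ lie strictly on one side of $az$. So a function $k$ satisfying \eqref{eq:sep} at a nearby point vanishes at $o,c,d$. By \eqref{eq:factor} that point then lies in the triangle $abz$. Hence generic nearby points on the other side of $az$ are free.

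\emph{At least three triples.} Three of them have the form $\{b,c,a'\}$, $\{c,a,b'\}$, $\{a,b,c'\}$, where $abc$ is a triangle. The polynomial $Q_{a'}$ vanishes on the lines $ab$ and $ac$, and $Q_a$ on the lines $bc$ and $b'c'$; the others are obtained by symmetry.

Suppose that $a',b',c'$ lie on the sides of $abc$. Inside $a'b'c'$, the vector $Q(m)$ is positive on the primed letters and negative on the others. The barycentric coordinates of $m$ in the two triangles differ by a vector of $L^\perp$ with these signs. So $m$ is free.

Suppose instead that $a'$ lies outside the side $bc$. If $aa'$ were an edge it would be plain. So the line $aa'$ separates $b'$ or $c'$ from $b$ and $c$. That level lies beyond $a$ on its side line; say it is $b'$. For the same reason $a'$ or $c'$ lies beyond $b$. If $c'$ is on the side $ab$, then $a'$ lies beyond $b$ and $\Pi=ca'b'$, which is case (c). If not, some level lies beyond $c$. It must be $a'$, and then $c'$ lies beyond $b$. Thus $\Pi=a'b'c'$. Inside $abc$, the vector $Q(m)$ is negative on the primed letters and positive on the others. Such points are free, as before.
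\end{proof}

\section{Models with two entropy functions}

\begin{theorem}\label{th:exist}
Suppose that a finite set of distinct, non-collinear levels does not satisfy the assumptions of Theorem \ref{th:uniq}. Then some regular model with these levels has a compatible entropy function which is not equivalent to its own.
\end{theorem}

\begin{proof}
There are four cases.

\emph{A line misses only the level $E_a$.} The indicator of $a$ belongs to $L$. So in any regular model, for instance a standard exponential family, $f_a$ can be changed arbitrarily.

\emph{A line contains at least two levels and misses only $E_a$ and $E_b$.} Let $W$ be the plane spanned by the vectors $v_i$ of the levels on the line. It has a basis $w_1,w_2$ with $w_1=\beta_av_a+\beta_bv_b$ and $\beta_a\beta_b\ne0$. The functions $s=\beta_av_a\cdot\xi$, $t=\beta_bv_b\cdot\xi$ and $u=w_2\cdot\xi$ are coordinates on $\Ro^3$. The paraboloid $u=s^2+t^2$ is parametrised by its normal $\hat m$, for $m$ off the line $E_aE_b$. On it put $y_i=x_i$ for $i\ne a,b$, and
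\[
\beta_ay_a=s+\epsilon s^2,\qquad \beta_by_b=t+\epsilon t^2 .
\]
Then $\beta_ay_a+\beta_by_b=(w_1+\epsilon w_2)\cdot\xi$ is a linear function of the $y_i$. This relation and those among the $y_i$ define a three-dimensional space $M$. Fix $m_0$. As $\epsilon\to0$, $\Lambda$ tends to $\one$ and $M$ to $L$. For $\epsilon\ne0$ one has $M\ne\Lambda L$, because $w_2$ is not in the span of $v_a$ and $v_b$. So Lemma \ref{le:real} applies.

\emph{Five levels, no three collinear.} Use Lemma \ref{le:bol} with $\tilde v_a=v_a$ for $a\le4$, and with $\tilde v_5$ close to $v_5$ but not proportional to it. Let $M$ be the space of all vectors $(\tilde v_a\cdot\eta)_a$, $\eta\in\Ro^3$. The two configurations are not projectively equivalent, so $M\ne\Lambda L$. Fix a generic $m_0$ and let $\tilde v_5\to v_5$, with the $g_a$ chosen continuously. Again $\Lambda\to\one$ and $M\to L$, and Lemma \ref{le:real} applies.

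\emph{Six levels on no conic, not as in (c).} Choose $\tilde v_1,\dots,\tilde v_6\in\Ro^3$ such that the vectors $(\tilde v_a\cdot\eta)_a$ form the space $M=L^\perp$. Neither $L$ nor $L^\perp$ contains a non-zero vector supported on two letters. Hence no two of the $\tilde v_a$ are proportional and no four are coplanar. Apply Lemma \ref{le:bol} to the first five letters, and put $x_6=v_6\cdot\xi$ and $y_6=\tilde v_6\cdot\eta$. From $x\in L$ and $y\in L^\perp$ follows
\[
\sum_{a=1}^6dx_a\wedge dy_a=0 .
\]
The first five terms vanish, hence so does the sixth. Thus $dy_6=\Lambda_6dx_6$ at generic points. Now $\Lambda T_m\subset L^\perp$, so $\Lambda$ is orthogonal to $T_mL$. It is therefore a non-zero multiple of $Q(m)$. One has $\Lambda L\ne L^\perp$ because $LL=\Ro^6$. Finally, by Lemma \ref{le:sign} one can take for $m_0$ a generic free point inside $\Pi$. Then Lemma \ref{le:real} applies.
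\end{proof}

The failure at six levels is not caused by letting $h_a$ depend on $a$.

\begin{proposition}\label{pr:plain}
There is a regular model with six levels, no three collinear, and two inequivalent compatible entropy functions of the form $\sum_ah(p_a)$.
\end{proposition}

\begin{proof}
Start with six levels on no conic, no three collinear. Take generic points $m_0$ and $m_1$ just inside and just outside an edge, so that $Q(m_0)$ and $Q(m_1)$ have the same signs. Let $t_0,t_1$ be a basis of $T_{m_1}$ with $t_0>0$. In the last construction divide $x$ by $t_0$ and $y$ by $\pm t_0Q(m_1)$, with the sign which makes $\Lambda$ positive. The first division applies to the levels and to $m$ a projective map which is finite on $\Pi$, so Lemma \ref{le:real} still applies.

Both new spaces contain $\one$ and the vector $z=t_1/t_0$, whose entries are distinct. Add constant vectors from these spaces so that $x=y=z$ at $m_0$. Choose the entries of $p^0$ in the same strict order as those of $z$. The six germs $f_a$ are then pieces of a single increasing function. The same holds for the $\tilde f_a$.
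\end{proof}

\section{Two examples}

\paragraph{The Hardy--Weinberg law.}
Three alleles have frequencies $q_1,q_2,q_3$, with sum one. The six genotypes have probabilities
\begin{equation}\label{eq:hw}
p_{ii}=q_i^2,\qquad p_{ij}=2q_iq_j\quad(i\ne j).
\end{equation}
This is a standard exponential family with reference weights $1$ and $2$. The levels of the homozygotes $ii$ are the vertices of a triangle. Those of the heterozygotes $ij$ are the midpoints of its sides.

Restrict the model to the region where all $q_i<1/2$. Put $\tilde f_{ij}(u)=u$, and $\tilde f_{ii}(u)=\sqrt u-u$ for $u\le1/4$, continued in an increasing manner. For distinct $i,j,k$ one finds
\[
y_{ii}=q_i(1-q_i)=\tfrac12(y_{ij}+y_{ik}).
\]
So $\tilde I$ is compatible, and it is clearly not equivalent to the Shannon entropy. In the second description the vertices and the midpoints have changed places.

\paragraph{A non-extensive example.}
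Let $n_1,\dots,n_6$ be unit vectors along the vertex axes of a regular icosahedron, and put $s_a=n_a\cdot\omega$ for $\omega\in\Ro^3$. Since the vertices form a spherical $5$-design \cite{DGS77}, one has $\sum s_a^2=2|\omega|^2$ and $\sum s_a^4=\frac65|\omega|^4$. Taking gradients gives
\[
\sum_a(5s_a^3-3s_a)\,n_a=0\qquad\text{for }|\omega|=1 .
\]
Let $\omega$ vary on the unit sphere near the direction of a face centre. Orient the $n_a$ so that $s_a>0$, and put $p_a=s_a^2/2$. At the face centre these probabilities take the values $c_a=(5\pm2\sqrt5)/30$. Near $c_a$ the functions
\[
f_a(u)=\sqrt{u/c_a},\qquad \tilde f_a(u)=\sqrt{u/c_a}\;\frac{10u-3}{10c_a-3}
\]
are increasing. Both $x$ and $y$ stay in three-dimensional spaces, and they equal $\one$ at the face centre. The first entropy is, up to equivalence, the Tsallis entropy with $q=3/2$ relative to $c$. The second is not equivalent to it.

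\section{Low temperature limits}

In this Section and the next the model is a standard exponential family, so $f_a(u)=\ln(u/c_a)$ with weights $c_a>0$. For convenience the sign of $\theta$ is reversed, so that $p_{\theta,a}$ is proportional to $c_ae^{\theta\cdot E_a}$. The mean $m=\sum_ap_{\theta,a}E_a$ is an analytic diffeomorphism from $\Ro^2$ onto the interior of $\Pi$. Its Jacobian is the positive definite covariance matrix \cite{BN78}. An analytic identity found on a patch thus extends to all $\theta$, and can be tested as $\theta\to\infty$. The assumptions of Section 3 are in force in this Section.

\begin{lemma}\label{le:two}
If two letters are affine on a patch, then all letters are.
\end{lemma}

\begin{proof}
Call these letters $1$ and $2$. Choose two levels $E_a,E_b$ off the line $E_1E_2$, with $E_a$ a vertex of $\Pi$. The functions $y_1,y_2,y_a,y_b$ are linearly dependent. Differentiation gives
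\[
\beta_a\Lambda_av_a+\beta_b\Lambda_bv_b+w\in\Ro\hat m ,
\]
with a constant vector $w$ and constants $\beta_a,\beta_b$ not both zero. If $w$ is in the span of $v_a$ and $v_b$, then the left side vanishes. So $a$ or $b$ is affine, and Lemma \ref{le:glue} applies.

Otherwise $v_a,v_b,w$ is a basis, and $\beta_a\Lambda_a$ is the ratio of the first and third coordinates of $\hat m$. The curves on which this ratio is constant are the lines through $E_b$. Since $\Lambda_a$ is a function of $p_a$, the derivative of $p_a$ along these lines vanishes. By analyticity this holds in the whole interior of $\Pi$. Let $m\to E_a$. Then $p_a\to1$. The same follows at the points $(m+E_b)/2$, which must therefore tend to $E_a$ as well. This is a contradiction.
\end{proof}

For the rest of this Section assume that on some patch $\gamma_a\Lambda_a=\rho\,Q_a(m)$, with non-zero constants $\gamma_a$ and non-zero polynomials $Q_a$. Let $\nabla$ be the gradient in $\theta$ and put
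\[
\kappa_a=\big[\nabla\ln|Q_a(m)|,\;E_a-m\big].
\]
The gradient of $\Lambda_a$ is parallel to $E_a-m$. Hence $\kappa_a=-[\nabla\ln|\rho|,E_a-m]$, and so
\begin{equation}\label{eq:kappa}
\kappa\in T_m .
\end{equation}
This says that the matrix with rows $(\kappa_a,E_a-m)$ has rank two. By analyticity it holds wherever $\kappa$ is defined. It also passes to limits, for any set of letters with non-collinear levels. Below, levels are written $E_a=(X_a,Y_a)$ in suitable affine coordinates.

\begin{lemma}\label{le:vertex}
Let $E_b$ be a vertex of $\Pi$, and suppose that the levels do not lie on two lines through $E_b$. If all $Q_a$ with $a\ne b$ vanish at $E_b$ and have non-zero linear parts $k_a$ there, then the $k_a$ are proportional.
\end{lemma}

\begin{proof}
The convex hull of the other levels has an edge whose line separates it from $E_b$. So one can arrange that $E_b=0$ and that $Y_a\ge1$ for $a\ne b$, with equality at least twice. Let $\theta_2\to-\infty$ at fixed $\theta_1$. Then
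\[
m=e^{\theta_2}\big(G(\theta_1)\,(s(\theta_1),1)+o(1)\big),
\]
and the gradient of the error also tends to zero. Here $G>0$, and $s$ is the mean of $X_a$ conditional on $Y_a=1$, so that $s'>0$. For $a\neq b$ and generic $\theta_1$,
\[
\kappa_a\to Y_a\big(G'/G+s'\,\partial_s\ln|k_a(s,1)|\big)-X_a .
\]
By \eqref{eq:kappa}, $Y_a\,\partial_s\ln|k_a(s,1)|$ is a linear function of $E_a$, for $a\ne b$. This vector is rational in $s$, so its residues have the same property.

If the $k_a$ are not all proportional, there is a value of $s$ at which some but not all $k_a(s,1)$ vanish. The residue there is a linear function $\zeta$ which equals $Y_a$ at some of the levels and zero at the others. Both cases occur for $a\neq b$. Hence the levels lie on the two lines $\zeta=0$ and $\zeta=Y$, contrary to the assumption.
\end{proof}

\begin{lemma}\label{le:edge}
Let there be five or six levels. Suppose that a line $\ell=0$ misses exactly three of them, which form a triangle with barycentric coordinates $\lambda_a$. Suppose that $Q_a$ is a constant multiple of $\ell\lambda_a$ for these three letters, and that $\ell$ divides no other $Q_a$. Then the levels are the vertices of a triangle and the midpoints of its sides, and the line is a side. The weights of the consecutive levels on it satisfy $c_1^2=4c_0c_2$.
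\end{lemma}

\begin{proof}
Choose coordinates with $\ell=Y$. Suppose first that the line meets the interior of $\Pi$. Multiply \eqref{eq:kappa} by $\ell(m)$, and let $m$ tend to a generic interior point on the line. The limit equals $[\nabla m_2,E_a-m]$ at the three levels off the line, and zero at those on it. An affine function is determined by its values on a triangle. So $[\nabla m_2,E_a-m]=0$ for the levels on the line. This means $\partial m_2/\partial\theta_2=0$, whereas this variance is positive.

So the line carries an edge. Take this edge to be $[0,1]\times\{0\}$, with $Y\ge0$ on $\Pi$. Let $\delta$ be the least positive $Y_a$, and put
\[
Z(\theta_1)=\sum_{Y_a=0}c_ae^{\theta_1X_a},\qquad s=Z'/Z,\qquad \sigma=s' .
\]
Let $\theta_2\to-\infty$ at a generic $\theta_1$. Then $m\to(s,0)$, $\nabla m_1\to(\sigma,0)$, $\nabla m_2\to0$, and $\nabla\ln m_2\to(\beta,\delta)$ for some $\beta(\theta_1)$. For letters on the line $\kappa_a\to0$. So the limit of $\kappa$ is a multiple of $Y$. Write $\lambda_a(s)$ for $\lambda_a(s,0)$. It follows that
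\begin{equation}\label{eq:edge}
\sigma\,\frac{\lambda_a'}{\lambda_a(s)}+\delta\,\frac{s-X_a}{Y_a}
\end{equation}
is the same for the three letters off the line.

No two of the $\lambda_a(s)$ are proportional, because a combination vanishing on the line would also vanish at the third vertex. Subtracting two of the expressions \eqref{eq:edge} therefore shows that $\sigma$ is a polynomial in $s$, divisible by each $\lambda_a(s)$.

By Hadamard's factorisation theorem $Z$ has a complex zero, say of order $n$. There $s$ has a simple pole and $s'\sim-s^2/n$. Also $\sigma\to0$ as $s\to0$ or $1$. Hence $\sigma=s(1-s)/n$, which integrates to
\[
Z=C\big(1+C'e^{\theta_1/n}\big)^n .
\]
The line thus contains $n+1$ equidistant levels, and $n\le2$.

The three letters can now be named $a,b,c$ so that $\lambda_a,\lambda_b,\lambda_c$ are proportional to $s$, $1-s$ and $1$. The coefficients of $s$ in \eqref{eq:edge} give
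\[
\delta/Y_a=\delta/Y_b=\delta/Y_c+1/n .
\]
So $Y_a=Y_b=\delta$, $n=2$ and $Y_c=2\delta$. The line $E_bE_c$ passes through $(0,0)$, and $E_aE_c$ passes through $(1,0)$. This gives the stated configuration. The relation between the weights is read off from $Z$.
\end{proof}

\section{Standard exponential families}

\begin{theorem}\label{th:gibbs}
Consider a standard two-parameter exponential family with finitely many distinct, non-collinear levels and positive weights. Its restriction to some connected open parameter set has a compatible entropy function, not equivalent to the Shannon entropy, if and only if one of the following holds.
\begin{itemize}
\item[(a)] There are at most four levels.
\item[(b)] All levels but one are collinear.
\item[(c)] After relabelling, the distributions are those of the Hardy--Weinberg law \eqref{eq:hw}.
\end{itemize}
\end{theorem}

\begin{proof}
Second entropies in cases (b) and (c) were given in Sections 9 and 10. For four levels with no three collinear, $L^\perp$ is spanned by a vector $e$ with non-zero entries. Then $\tilde f_a(u)=f_a(u)+\epsilon(u-\frac14)/e_a$ works for small $\epsilon\ne0$.

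Conversely, exclude (a) and (b), and let $\tilde I$ be compatible. By Lemmas \ref{le:glue} and \ref{le:two}, it suffices to derive (c) or to find in each open set a patch with two affine letters.

\paragraph{At least six levels.}
If a line misses only two levels, apply Proposition \ref{pr:six}(i) to these two and four others. Otherwise Theorem \ref{th:uniq} and Proposition \ref{pr:six}(ii) leave only six levels on no conic, with \eqref{eq:gale} in force.

Suppose that no three levels are collinear. Put a vertex of $\Pi$ at the origin. The conics $Q_a=0$ are smooth. Their linear parts at the origin satisfy $\sum_ak_a(m)E_a=m$ by \eqref{eq:interp}, so they are not all proportional. This contradicts Lemma \ref{le:vertex}.

So some line contains three levels. By \eqref{eq:factor} and $Q_a(E_a)=1$, Lemma \ref{le:edge} applies to it. It shows that the levels are the vertices and midpoints of a triangle. Applied to all three sides it gives $p_{ij}^2=4p_{ii}p_{jj}$. This is \eqref{eq:hw} with $q_i=\sqrt{p_{ii}}$.

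\paragraph{Five levels.}
No four of them are collinear. There are vectors $g_a$ spanning $\Ro^2$ with $\sum_ay_ag_a=0$. No three lie on a line through the origin, since any two $y_a$ are independent. Differentiation gives four linear equations for $\Lambda$,
\begin{equation}\label{eq:five}
\sum_a\Lambda_a\,g_a\otimes(E_a-m)=0 .
\end{equation}
Let $Q_a(m)$ be the signed maximal minors of this system. They solve \eqref{eq:five} identically. For any ordering $i,j,k,l$ of the letters other than $a$,
\begin{equation}\label{eq:minor}
\pm Q_a=[g_i,g_j][g_k,g_l]\,\ell_{ik}\ell_{jl}-[g_i,g_k][g_j,g_l]\,\ell_{ij}\ell_{kl}.
\end{equation}
So $Q_a$ is quadratic and vanishes at the other four levels. If $Q_a$ is the zero polynomial, then two vanishing brackets share an index, say $i$, and $g_i=0$. The other four vectors are then pairwise independent, so $Q_i\ne0$. In either case some minor is non-zero. On a smaller patch one has $\Lambda=\rho\,Q(m)$, and consequently no $Q_a$ is the zero polynomial.

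Call $b$ \emph{good} if $Q_b(E_b)=0$. For two good letters the conics pass through all five levels, so their polynomials are proportional. By (F1) both letters are then affine. Now $\Pi$ has at least three vertices, and at most one level belongs to two collinear triples. It remains to show that a vertex $E_b$ which does not belong to two such triples is good.

Assume the contrary and put $E_b=0$. The linear part of the identity \eqref{eq:five} for $Q$ reads
\[
\sum_{a\ne b}k_a(m)\,g_a\otimes E_a=Q_b(0)\,g_b\otimes m .
\]
Here $g_b\ne0$, by \eqref{eq:minor}. So the $k_a$ have no common zero other than the origin. By Lemma \ref{le:vertex} some $k_a$ vanishes identically. Then $Q_a$ is a homogeneous quadratic form, vanishing at three non-zero levels $E_i,E_j,E_k$. Two of them, say $E_i$ and $E_j$, are collinear with $E_b$, and $Q_a$ is a multiple of $\ell_{ij}\ell_{kb}$. By \eqref{eq:minor}, $[g_i,g_j][g_k,g_b]=0$.

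If $[g_i,g_j]=0$, then \eqref{eq:minor} shows that $\ell_{ij}$ divides $Q_b$, and $b$ is good. So $[g_k,g_b]=0$. Then $Q_a,Q_i,Q_j$ are multiples of $\ell_{kb}\ell_{ij}$, $\ell_{kb}\ell_{aj}$, $\ell_{kb}\ell_{ai}$. The levels $E_a,E_i,E_j$ form a triangle and are off the line $E_kE_b$. The polynomials $Q_k$ and $Q_b$ vanish at all three, so $\ell_{kb}$ divides neither. Lemma \ref{le:edge} now requires six levels. This contradiction ends the proof.
\end{proof}

\section{Discussion}

Theorems \ref{th:uniq} and \ref{th:exist} show how far the uniqueness theorem of \cite{N08} can be freed from the parametrisation, for regular models with two parameters and distinct levels. Whether uniqueness is guaranteed depends on elementary properties of the set of levels. The competing functions $\tilde f_a$ need not be differentiable. By Proposition \ref{pr:plain}, the number seven cannot be lowered even for entropies which treat all letters alike.

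With one parameter there is no such local theorem when $h_a$ may depend on $a$. On an arc where every $p_{\theta,a}$ is strictly monotone one may take $y_a=\pm\tau(\theta)$, with any increasing smooth function $\tau$. With two parameters and six levels, no four collinear, the only source of ambiguity is the Gale transform \eqref{eq:gale}. Theorem \ref{th:gibbs} shows that among standard exponential families it is realised exactly once.

The examples do not contradict \cite[Theorem 4]{N08}, since they are not required to have a common parametrisation or to cover $(0,1)$. They show that the distributions of a model on an open parameter set need not reveal its entropy. Models which are not regular, and models with more than two parameters, have not been treated. For six given levels, the exceptional models of entropies other than Shannon's have not been classified.

\begin{thebibliography}{99}

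\bibitem{Ac66} J.~Acz\'el. \emph{Lectures on functional equations and their applications}. Academic Press, New York, 1966.

\bibitem{A25} S.~Agarwal, E.~Connelly, A.~Crannell, T.~Duff, and R.R. Thomas. A computer vision problem in flatland. arXiv:2501.05429, 2025.

\bibitem{BN78} O.~Barndorff-Nielsen. \emph{Information and exponential families in statistical theory}. Wiley, Chichester, 1978.

\bibitem{B36} G.~Bol. \"Uber ein bemerkenswertes F\"unfgewebe in der Ebene. \emph{Abh. Math. Sem. Univ. Hamburg}, 11:387--393, 1936.

\bibitem{DGS77} P.~Delsarte, J.M. Goethals, and J.J. Seidel. Spherical codes and designs. \emph{Geom. Dedicata}, 6:363--388, 1977.

\bibitem{DCL26} G.-R. Domenikos, L.Y. Chew, and V.~Leong. Thermoinformational state construction: generative energies, entropies, and H-theorem consistency. arXiv:2604.24802, 2026.

\bibitem{EH88} D.~Eisenbud and J.~Harris. Vector spaces of matrices of low rank. \emph{Adv. Math.}, 70:135--155, 1988.

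\bibitem{EP00} D.~Eisenbud and S.~Popescu. The projective geometry of the Gale transform. \emph{J. Algebra}, 230:127--173, 2000.

\bibitem{K26} J.~Korbel. Foundations of entropy in complex systems. arXiv:2606.16312, 2026.

\bibitem{Na17} H.~Nagaoka. Information-geometrical characterization of statistical models which are statistically equivalent to probability simplexes. arXiv:1701.07736, 2017.

\bibitem{N08} J.~Naudts. Generalised exponential families and associated entropy functions. arXiv:0803.0104, 2008.

\bibitem{OI17} A.~Ohara and H.~Ishi. Doubly autoparallel structure on the probability simplex. arXiv:1711.11456, 2017.

\bibitem{PP15} J.V. Pereira and L.~Pirio. \emph{An invitation to web geometry}. Springer, 2015. arXiv:1107.0595.

\bibitem{PST} A.~Pryhuber, R.~Sinn, and R.R. Thomas. Existence of two view chiral reconstructions. arXiv:2011.07197, 2020.

\bibitem{T88} C.~Tsallis. Possible generalization of Boltzmann-Gibbs statistics. \emph{J. Stat. Phys.}, 52:479--487, 1988.

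\end{thebibliography}

\end{document}
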